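# A Newton-Secant Method of Order $1+\alpha$ for Volterra Equations with an $\alpha$-Hölder Nonlinearity and a Brownian Free Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $x(t)=w(t)+\int_0^t\Phi(s,x(s))\,ds$ in $\mathbb R^d$, where $w$ is a Brownian motion and $\Phi$ is bounded, $\alpha$-Hölder in space and $\alpha/2$-Hölder in time, $0<\alpha\le1$. We introduce a Newton-secant method that evaluates $\Phi$ along one path per iteration. Almost surely it converges globally, with Q-order at least $1+\alpha$, although $\Phi$ may be nowhere differentiable. On this class, no method that evaluates $\Phi$ along paths at bounded $C^{1/2}$ distance from $w$ has a higher order per evaluation. For $\alpha=1$ we also prove that the standard Newton-secant method almost surely has R-order at least $(1+\sqrt5)/2$.

**Keywords:** Newton-secant method, divided differences, nonsmooth integral equations, regularization by noise, optimal order.

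**AMS Subject Classification:** 65J15; 49M15; 60H10; 60H50; 65C30.

## 1 Introduction

This paper concerns the order of convergence of secant methods for the nonsmooth integral equation

$$x(t)=w(t)+\int_0^t\Phi(s,x(s))\,ds,\qquad 0\le t\le1, \tag{1.1}$$

where $w$ is a standard Brownian motion in $\mathbb R^d$ with a deterministic starting point. We write $\Phi\in\mathcal H(\alpha,M)$, $0<\alpha\le1$, if

$$|\Phi(t,x)|\le M,\qquad |\Phi(t,x)-\Phi(s,y)|\le M\big(|x-y|+|t-s|^{1/2}\big)^\alpha . \tag{1.2}$$

For each path of $w$, equation (1.1) has the form $f(x)+g(x)+F(x)\ni0$, with $f(x)=x-w$, a nonsmooth integral operator $g$, and $F\equiv0$. The standard Newton-secant method for such problems is

$$f(x_k)+g(x_k)+\big(f'(x_k)+[x_{k-1},x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1})\ni0. \tag{1.3}$$

It was studied by Cătinaş [5] for $F\equiv0$ and by Geoffroy and Piétrus [10] for multivalued $F$. Amaral, Santos, Silva and Souza [2] replaced $f'$ by an approximation and proved theorems of Kantorovich and Dennis-Moré type. Their superlinear result assumes that the secant model of $g$ has an error $o(\|x_{k+1}-x_k\|)$. For a nonsmooth integral equation, they discuss this assumption after discretization and under a smallness condition on the kernel [2, Example 4 and Remark 6]. Potra, Qi and Sun [14] obtained fast secant methods for scalar semismooth equations and for certain composite semismooth systems. This raises the question of how fast a secant method can be when the nonlinearity has no such structure.

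For stochastic differential equations, Newton's method was analyzed by Kawabata and Yamada [11] and by Amano [1], with differentiable coefficients. For Hölder drifts, Wei, Hu, Lv and Yuan [17] recently studied the Picard iteration and obtained bounds of fractional-factorial type. Such bounds have order one.

We propose to form divided differences between two nearby times on the same iterate. Given $x_k$, put $G_k(t)=\Phi(t,x_k(t))$. For a lag $\eta>0$, define

$$A_k(t)=\frac1\eta\big(G_k(t)-G_k(t-\eta)\big)\big(x_k(t)-x_k(t-\eta)\big)^T\quad(t>\eta),\qquad A_k(t)=0\quad(t\le\eta). \tag{1.4}$$

The trial iterate $\hat x$ is the solution of the linear equation

$$\hat x(t)=w(t)+\int_0^t\big[G_k+A_k(\hat x-x_k)\big](s)\,ds. \tag{1.5}$$

The rank-one matrices (1.4) need no values of $\Phi$ beyond those in the residual. Under (1.2) we prove the following results.

- With $\eta$ tied to the residual and one simple safeguard, the method almost surely converges from every Lipschitz perturbation of $w$, with Q-order at least $1+\alpha$ (Theorem 1). The order is the same in every dimension, and the method does not use $\alpha$ or $M$.
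- If $\alpha=1$, the unmodified method (1.3) almost surely has R-order at least $(1+\sqrt5)/2$, as it does for smooth equations (Theorem 2).
- The order $1+\alpha$ per evaluation is optimal on the class (1.2), among all methods that evaluate $\Phi$ along paths at bounded $C^{1/2}$ distance from $w$ (Theorem 3).

Several ingredients come from earlier work. The smoothing effect of integration along Brownian paths was exploited by Davie [6] and by Catellier and Gubinelli [4], whose nonlinear Young estimates we use. Differentiability of the flow for Hölder drifts is due to Flandoli, Gubinelli and Priola [8]. The integral of (1.4) is a regularized covariation in the sense of Russo and Vallois [15], and Föllmer, Protter and Shiryaev [9] showed that a covariation can replace a missing derivative. Formula (1.4) is also related to Gaussian gradient estimators [13]. What an iteration requires in addition is a quantitative estimate that holds simultaneously along all paths it may visit. This is Lemma 2.

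Section 2 fixes the notation and records two integral estimates. Section 3 contains the main theorem, Section 4 treats the standard method, and Section 5 proves optimality. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

For $0<\gamma\le1$, let $\mathbb X_\gamma$ be the space of vector- or matrix-valued functions $u$ on $[0,1]$ with $u(0)=0$ and

$$\|u\|_\gamma:=\sup_{s<t}\frac{|u(t)-u(s)|}{(t-s)^\gamma}<\infty .$$

Thus $\|u\|_1$ is the Lipschitz constant. For $0<\varepsilon<1/2$,

$$\|u\|_\infty\le\|u\|_{1/2}\le\|u\|_{1/2+\varepsilon}\le\|u\|_{1/2}^{1-2\varepsilon}\|u\|_1^{2\varepsilon}. \tag{2.1}$$

We put $Jy(t)=\int_0^ty(s)\,ds$. If $y=y(t,\zeta)$ and $\zeta$ is a point or a path, then $y(\zeta)$ denotes the function $t\mapsto y(t,\zeta(t))$. Equation (1.1) now reads $x=w+J\Phi(x)$.

By Veretennikov's theorem [16], (1.1) has a strong solution $x_*$. By Girsanov's theorem, the law of $x_*$ is equivalent to that of $w$.

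**Definition 1.** Let $\|e_k\|\to0$ and $q_0>1$. The *Q-order* is at least $q_0$ if, for each $q\in(1,q_0)$, there is $C$ with $\|e_{k+1}\|\le C\|e_k\|^q$ for large $k$. The *R-order* is at least $q_0$ if, for each $q\in(1,q_0)$, we have $\|e_k\|\le\exp(-q^k)$ for large $k$. The first property implies the second.

We use the Littlewood-Paley decomposition in the space variable. Fix a real Schwartz function $\varphi$ whose Fourier transform has compact support and equals $1$ near the origin. Set

$$\lambda_j=2^{-j},\qquad S_j\Phi=\lambda_j^{-d}\varphi(\cdot/\lambda_j)*\Phi,\qquad \Phi_0=S_0\Phi,\qquad \Phi_j=S_j\Phi-S_{j-1}\Phi .$$

Then $\Phi=\sum_j\Phi_j$ uniformly, and $S_j\Phi\in\mathcal H(\alpha,CM)$. Let $P_\tau$ be the heat semigroup of Brownian motion. The standard estimates [3, Chapter 2] give, for $0\le\tau\le1$,

$$\|\nabla^iP_\tau\Phi_j\|_\infty\le C_i\lambda_j^{\alpha-i}e^{-c\tau/\lambda_j^2}\quad(i\ge0),\qquad \|\nabla^iS_j\Phi\|_\infty\le C_i\lambda_j^{\alpha-i}\quad(i\ge1). \tag{2.2}$$

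The next result is a form of the nonlinear Young inequality of [4].

**Proposition 1.** *Let $\gamma\in(1/2,1)$ and $\beta\in(0,1]$ satisfy $\gamma(1+\beta)>1$, and let $0\in D\subset\mathbb R^n$. Let $y(t,\zeta)$ be measurable in $t$, continuous in $\zeta\in D$ and bounded on bounded sets. Suppose that*

$$\|J(y(\zeta)-y(\zeta'))\|_\gamma\le b|\zeta-\zeta'|^\beta\quad\text{for all points }\zeta,\zeta'\in D. \tag{2.3}$$

*Then the following hold for every $D$-valued path $\zeta\in\mathbb X_\gamma$.*

*(i) $\|J(y(\zeta)-y(0))\|_\gamma\le Cb\|\zeta\|_\gamma^\beta$, where $C=C(\gamma,\beta)$.*

*(ii) If $\beta=1$, then $N_b\big(J(y(\zeta)-y(0))\big)\le\frac18N_b(\zeta)$, where $N_b$ is an equivalent norm on $\mathbb X_\gamma$ that depends only on $b$ and $\gamma$.*

*Proof.* Let $[\zeta]_I$ be the $\gamma$-Hölder constant of $\zeta$ on $I=[s,t]$. Divide $I$ into $2^\nu$ equal parts and freeze $\zeta$ at the left end of each. Let $\Sigma_\nu$ be the resulting integral of $y$ over $I$. By (2.3),

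$$|\Sigma_{\nu+1}-\Sigma_\nu|\le2^\nu b[\zeta]_I^\beta\big(2^{-\nu-1}|I|\big)^{\gamma(1+\beta)}.$$

These bounds are summable, and $\Sigma_\nu\to\int_Iy(\zeta)$ by dominated convergence. Hence

$$\Big|\int_I\big(y(\zeta)-y(0)\big)\Big|\le b|\zeta(s)|^\beta|I|^\gamma+C_0b[\zeta]_I^\beta|I|^{\gamma(1+\beta)}, \tag{2.4}$$

which gives (i).

For (ii), divide $[0,1]$ into consecutive intervals $I_i$ of equal length $\tau$. Put $a_i(\zeta)=\tau^\gamma[\zeta]_{I_i}$ and $N_b(\zeta)=\sum_i2^{-i}a_i(\zeta)$. On $I_i$ we have $|\zeta|\le\sum_{l\le i}a_l(\zeta)$. Thus (2.4) gives (ii) with the factor $(2+C_0)b\tau^\gamma$, which is at most $1/8$ for small $\tau$. □

In particular, Proposition 1 applies to $y(t,\zeta)=A(t)\zeta$ for a bounded measurable matrix function $A$, with $\beta=1$ and any $b\ge\|JA\|_\gamma$. Therefore

$$\|J(A\zeta)\|_\gamma\le C\|JA\|_\gamma\|\zeta\|_\gamma. \tag{2.5}$$

We also need a moment inequality of mixingale type; compare [12].

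**Proposition 2.** *Let $p\ge2$ and $\lambda>0$. Let $Y$ be progressively measurable for a filtration $(\mathcal F_t)$, with $\|\mathbb E[Y_t|\mathcal F_s]\|_{L^p}\le ae^{-c(t-s)/\lambda^2}$ for $s\le t$. Then*

$$\Big\|\int_s^tY_r\,dr\Big\|_{L^p}\le C(p,c)\,a\min\{t-s,\ \lambda(t-s)^{1/2}\}.$$

*Proof.* The bound $a(t-s)$ is immediate, so assume $t-s\ge\lambda^2$. Put $n=\lceil(t-s)/\lambda^2\rceil$, $t_i=\min\{s+i\lambda^2,t\}$, $\xi_i=\int_{t_{i-1}}^{t_i}Y$ and $\mathbb E_i=\mathbb E[\cdot|\mathcal F_{t_i}]$. Then $\|\mathbb E_{i-l}\xi_i\|_{L^p}\le Ca\lambda^2e^{-cl}$ for $0\le l\le i$, and

$$\sum_{i=1}^n\xi_i=\sum_{i=1}^n\mathbb E_0\xi_i+\sum_{l\ge0}\ \sum_{l<i\le n}\big(\mathbb E_{i-l}\xi_i-\mathbb E_{i-l-1}\xi_i\big).$$

The first sum on the right has norm at most $Ca\lambda^2$. For fixed $l$, the inner sum consists of martingale differences, so Burkholder's inequality bounds its norm by $C\sqrt n\,a\lambda^2e^{-cl}$. Summing over $l$ completes the proof. □

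## 3 Global convergence theorem

The complete method is as follows.

**Algorithm 1.** Choose $x_0\in w+\mathbb X_1$. For $k=0,1,\dots$:

1. Evaluate $G_k=\Phi(x_k)$ and $\rho_k=\|x_k-w-JG_k\|_{1/2}$. If $\rho_k=0$, put $x_{k+1}=x_k$ and skip the remaining steps.
2. Let $h_k$ be the largest of the numbers $1,\frac12,\frac14,\dots$ that does not exceed $\rho_k$. Form (1.4) with $\eta=h_k^2$ and solve (1.5).
3. If $\|A_k(\hat x-x_k)\|_\infty\le1$, put $x_{k+1}=\hat x$. Otherwise put $x_{k+1}=w+JG_k$.

Since $A_k$ is bounded, (1.5) has exactly one solution.

**Theorem 1.** *Let $\Phi\in\mathcal H(\alpha,M)$. For almost every path $w$, and for every $x_0\in w+\mathbb X_1$, Algorithm 1 satisfies $\|x_k-x_*\|_{1/2}\to0$. Moreover, for each $q\in(1,1+\alpha)$ there is $C=C(q,\Phi,w)$ such that*

$$\|x_{k+1}-x_*\|_{1/2}\le C\|x_k-x_*\|_{1/2}^{\,q},\qquad k\ge1. \tag{3.1}$$

*Remark 1.* The matrices $A_k(t)$ are not pointwise approximations of a Jacobian. They have rank at most one, and the Jacobian need not exist. It is their primitives $JA_k$ that behave well, and by (2.5) this is enough. The lag depends on the whole path, so the iterates need not be adapted. For this reason all estimates involving the iterates will be pathwise.

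Throughout this section we fix

$$0<\varepsilon<\alpha/6,\qquad \gamma=\tfrac12+\varepsilon,\qquad R=2M+1.$$

Let $B$ be a continuous path and let $m\ge0$, $h=\lambda_m$, $\eta=h^2$. For a function $\Psi(t,x)$, define

$$Q_m\Psi(t;z,z')=\mathbf 1_{\{t>\eta\}}\frac1\eta\big[\Psi(t,B_t+z)-\Psi(t-\eta,B_{t-\eta}+z')\big](B_t-B_{t-\eta})^T .$$

We attach an amplitude $a$ and a scale $\lambda$ to each of the following integrands.

| Type | Integrand $y$ | $a$ | $\lambda$ |
|---|---|---|---|
| I | $\nabla^l\Phi_j(t,B_t+z)$, with $l=0,1$ and $j\ge0$ | $\lambda_j^{\alpha-l}$ | $\lambda_j$ |
| II | $Q_m\Phi_j(t;z,z')$, with $j>m$ | $\lambda_j^\alpha/h$ | $\lambda_j$ |
| III | $Q_mS_m\Phi(t;z,z')-\nabla S_m\Phi(t,B_t+z)$ | $h^{\alpha-1}$ | $h$ |

For type I the parameter is $\zeta=z$, in $D=\{|z|\le R\}$. For types II and III it is $\zeta=(z,z')$, in the convex set $D=\{|z|\le R,\ |z'|\le R,\ |z-z'|\le Rh\}$.

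Two lemmas are needed for Theorem 1. The first contains all the probability.

**Lemma 1.** *Let $B=x_*$. Almost surely there is $C<\infty$ such that $|B_t-B_s|\le C|t-s|^{1/2-\varepsilon}$ and, for all integrands in the table and all $\zeta,\zeta'\in D$,*

$$\|Jy(\zeta)\|_\gamma\le Ca\lambda^{1-3\varepsilon},\qquad \|J(y(\zeta)-y(\zeta'))\|_\gamma\le Ca\lambda^{-3\varepsilon}|\zeta-\zeta'|. \tag{3.2}$$

*Proof.* These are properties of the path $B$. By equivalence of laws we may assume that $B$ is a Brownian motion. The first assertion is then classical.

*Step 1: moments.* Let $D'$ be the $\lambda$-neighborhood of $D$. We claim that for $p\ge2$, $i=0,1,2$ and $\zeta\in D'$,

$$\Big\|\int_s^t\partial_\zeta^iy(r,\zeta)\,dr\Big\|_{L^p}\le C_pa\lambda^{-i}\min\{t-s,\ \lambda(t-s)^{1/2}\}, \tag{3.3}$$

with $C_p$ independent of $j$ and $m$. For type I this follows from the Markov property, (2.2) and Proposition 2.

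For type III, Gaussian integration by parts gives, for $r>\eta$,

$$\mathbb E[Q_mS_m\Phi(r;z,z')|\mathcal F_{r-\eta}]=P_\eta\nabla S_m\Phi(r,B_{r-\eta}+z).$$

Hence $\mathbb E[\partial_\zeta^iy(r,\zeta)|\mathcal F_s]=0$ whenever $r-s>\eta$. We also have $\|\partial_\zeta^iy(r,\zeta)\|_{L^p}\le Ch^{\alpha-1-i}$. For $i\ge1$ this follows from (2.2). For $i=0$ we use, in addition, the Hölder condition on $S_m\Phi$ and $|z-z'|\le(R+2)h$. Proposition 2 now gives (3.3).

For type II we treat the two terms of $Q_m\Phi_j$ separately. Let $\psi$ be a component of $\nabla^i\Phi_j(r,\cdot+z)$, where $r>\eta$, and let $\tau=r-s\ge0$. Then

$$\mathbb E[\psi(B_r)(B_r-B_{r-\eta})|\mathcal F_s]=\mathbf 1_{\{\tau<\eta\}}P_\tau\psi(B_s)(B_s-B_{r-\eta})+\min\{\eta,\tau\}\nabla P_\tau\psi(B_s).$$

Since $\min\{\eta,\tau\}\le h\sqrt\tau$, (2.2) bounds the $L^p$ norm of the right side by $Ch\lambda^{\alpha-i}e^{-c\tau/(2\lambda^2)}$. After division by $\eta$, Proposition 2 gives (3.3) for the first term.

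For the second term we may assume $s\ge\eta$. Let $Y_r$ be a component of $\nabla^i\Phi_j(r,B_r+z')$. The stochastic Fubini theorem yields

$$\int_s^tY_{r-\eta}(B_r-B_{r-\eta})\,dr=\int_{s-\eta}^t\Big(\int_{I_v}Y_r\,dr\Big)dB_v,\qquad I_v=[s-\eta,t-\eta]\cap[v-\eta,v].$$

The inner integral is adapted. As for type I, its $L^p$ norm is at most $C\lambda^{\alpha-i+1}\min\{\eta,t-s\}^{1/2}$. By the Burkholder-Davis-Gundy inequality, the whole expression has norm at most

$$C\lambda^{\alpha-i+1}\big(\min\{\eta,t-s\}\,(t-s+\eta)\big)^{1/2}\le C\lambda^{\alpha-i+1}h(t-s)^{1/2}.$$

It also has the trivial bound $C\lambda^{\alpha-i}h(t-s)$. Dividing by $\eta$ proves (3.3).

*Step 2: uniformity.* Take $p>8d/\varepsilon$. We have

$$\min\{t-s,\ \lambda(t-s)^{1/2}\}\le\lambda^{1-9\varepsilon/4}(t-s)^{\gamma+\varepsilon/8}.$$

By Kolmogorov's continuity theorem, $V_i(\zeta):=\|J\partial_\zeta^iy(\zeta)\|_\gamma$ therefore has $L^p$ norm at most $Ca\lambda^{1-i-9\varepsilon/4}$.

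Apply Morrey's inequality in $\zeta$, on balls of radius $\lambda$, to each Hölder quotient of $J\partial_\zeta^iy(\zeta)$. For $i=0,1$ we obtain

$$\sup_DV_i^p\le C\lambda^{-2d}\int_{D'}\big(V_i^p+\lambda^pV_{i+1}^p\big)\,d\zeta .$$

Thus $\mathbb E\sup_DV_i\le Ca\lambda^{1-i-5\varepsilon/2}$. The table contains $j+3$ integrands of scale $\lambda_j$, and $\sum_j(j+3)\lambda_j^{\varepsilon/2}<\infty$. So the sum over all integrands of $\sup_DV_i/(a\lambda^{1-i-3\varepsilon})$ has finite expectation, and it is almost surely finite. Since $D$ is convex, (3.2) follows. □

From now on we fix a path for which Lemma 1 holds. Constants may depend on this path, on $\Phi$ and on $\varepsilon$.

**Lemma 2.** *Let $e\in\mathbb X_1$ with $\|e\|_1\le R$, and let $h=\lambda_m$. Let $A$ be the function (1.4) built from $x=x_*+e$ with $\eta=h^2$. Put $\kappa=h^{\alpha-3\varepsilon}(1+\|e\|_\gamma/h)$. Then*

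$$\|A\|_\infty\le Ch^{\alpha-1-4\varepsilon},\qquad \|JA\|_\gamma\le C(1+\kappa), \tag{3.4}$$

$$\|J(\Phi(x)-\Phi(x_*)-Ae)\|_\gamma\le C\kappa\|e\|_\gamma, \tag{3.5}$$

*with $C$ independent of $e$ and $m$.*

*Proof.* Write $G=\Phi(x)$. Put $\Delta u(t)=u(t)-u(t-\eta)$ for $t>\eta$ and $\Delta u(t)=0$ otherwise. We have $|\Delta e|\le R\eta$ and $|\Delta x|\le Ch^{1-2\varepsilon}$, so $|\Delta G|\le Ch^{\alpha-2\varepsilon}$ by (1.2). This proves the first bound in (3.4).

Let $H=\nabla S_m\Phi(x_*)$. Summing the type I estimates with $l=1$ over $j\le m$ and applying Proposition 1(i), we get

$$\|JH\|_\gamma\le C,\qquad \|J(\nabla S_m\Phi(x_*+\theta e)-H)\|_\gamma\le Ch^{\alpha-1-3\varepsilon}\|e\|_\gamma\le C\kappa\quad(0\le\theta\le1). \tag{3.6}$$

The path $\zeta(t)=\big(e(t),e(\max\{t-\eta,0\})\big)$ stays in the parameter set for types II and III, and $\|\zeta\|_\gamma\le2\|e\|_\gamma$. If $y_m$ denotes the integrand of type III, then

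$$A-H=y_m(\zeta)+\sum_{j>m}Q_m\Phi_j(\zeta)+\big(\nabla S_m\Phi(x)-H\big)+\eta^{-1}\Delta G\,(\Delta e)^T .$$

By (3.2) and Proposition 1(i), $\|Jy_m(\zeta)\|_\gamma\le C\kappa$ and

$$\sum_{j>m}\|JQ_m\Phi_j(\zeta)\|_\gamma\le\frac Ch\sum_{j>m}\lambda_j^{\alpha-3\varepsilon}\big(\lambda_j+\|e\|_\gamma\big)\le C\kappa .$$

The third term is covered by (3.6). The fourth is uniformly bounded by $Ch^{\alpha-2\varepsilon}\le C\kappa$. Consequently,

$$\|J(A-H)\|_\gamma\le C\kappa, \tag{3.7}$$

and the second bound in (3.4) follows.

Finally,

$$\Phi(x)-\Phi(x_*)-Ae=\sum_{j>m}\big(\Phi_j(x)-\Phi_j(x_*)\big)+\int_0^1\big(\nabla S_m\Phi(x_*+\theta e)-H\big)e\,d\theta+(H-A)e .$$

By the type I estimates with $l=0$ and Proposition 1(i), the primitive of the sum has norm at most $Ch^{\alpha-3\varepsilon}\|e\|_\gamma$. To the other two terms we apply (2.5), together with (3.6) and (3.7). This proves (3.5). □

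*Proof of Theorem 1.* Put $e_k=x_k-x_*$ and let $k\ge1$. The algorithm guarantees $\|x_k-w\|_1\le M+1$, so $\|e_k\|_1\le R$.

*Step 1: the lag matches the error.* Sum the type I estimates with $l=0$ over all $j$. This shows that $y(t,z)=\Phi(t,x_*(t)+z)$ satisfies (2.3) on $\{|z|\le R\}$, with $\beta=1$ and some constant $b_0$. The residual is

$$r_k:=x_k-w-JG_k=e_k-J\big(\Phi(x_k)-\Phi(x_*)\big).$$

By Proposition 1(ii), $\frac78N_{b_0}(e_k)\le N_{b_0}(r_k)\le\frac98N_{b_0}(e_k)$. In particular, $\rho_k=0$ implies $x_k=x_*$, so we may assume $\rho_k>0$.

Since $\|r_k\|_1\le R$, we have $h_k\le\rho_k\le Ch_k$. Applying (2.1) to $r_k$, we find

$$h_k\le C\|e_k\|_\gamma,\qquad \|e_k\|_\gamma\le Ch_k^{1-2\varepsilon}. \tag{3.8}$$

Thus Lemma 2 applies with $\kappa\le Ch_k^{\alpha-5\varepsilon}\le C$. Hence there is $b\ge b_0$, independent of $k$ and $x_0$, such that $\|JA_k\|_\gamma\le b$.

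*Step 2: global convergence.* The trial error $\hat e=\hat x-x_*$ belongs to $\mathbb X_1$ and satisfies

$$\hat e=J\big(\Phi(x_k)-\Phi(x_*)\big)-J(A_ke_k)+J(A_k\hat e). \tag{3.9}$$

Proposition 1(ii) gives $N_b(\hat e)\le\frac14N_b(e_k)+\frac18N_b(\hat e)$, that is, $N_b(\hat e)\le\frac27N_b(e_k)$. If the trial iterate is rejected, then $N_b(e_{k+1})\le\frac18N_b(e_k)$. Both kinds of step therefore contract in the same norm, and $\|e_k\|_\gamma\to0$.

*Step 3: the order.* In (3.9), estimate the first two terms together by (3.5) and absorb the last one using $N_b$. With (3.8), this gives

$$\|\hat e\|_\gamma\le Ch_k^{\alpha-5\varepsilon}\|e_k\|_\gamma\le C\|e_k\|_\gamma^{1+\alpha-5\varepsilon}.$$

Moreover, (3.4) and (3.8) give $\|A_k(\hat e-e_k)\|_\infty\le Ch_k^{\alpha-6\varepsilon}$. A rejection is thus possible only if $h_k$, and hence $\|e_k\|_\gamma$, exceeds a fixed positive number. After enlarging $C$, we obtain for all $k\ge1$

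$$\|e_{k+1}\|_{1/2}\le\|e_{k+1}\|_\gamma\le C\|e_k\|_\gamma^{1+\alpha-5\varepsilon}\le C\|e_k\|_{1/2}^{(1-2\varepsilon)(1+\alpha-5\varepsilon)}.$$

Intersecting the events of Lemma 1 over rational $\varepsilon$ proves (3.1) for every $q\in(1,1+\alpha)$. □

**Corollary 1.** *Suppose that $|\Phi(t,x)|\le M(1+|x|)$ and that $\Phi$ satisfies the Hölder condition in (1.2) on each bounded set, with a constant depending on the set. Then the conclusion of Theorem 1 holds, with $C$ also depending on $x_0$.*

*Proof.* Let $K=\max\{\|x_0\|_\infty,\ \|w\|_\infty+M+1\}$. The algorithm gives $|x_{k+1}(t)|\le K+M\int_0^t|x_k|$, so $|x_k(t)|\le Ke^{Mt}$ by induction. Every solution obeys the same bound.

Let $\pi_n$ be the projection onto the ball of radius $n$. Almost surely, Theorem 1 holds for all the functions $\Phi(t,\pi_nx)$, $n\in\mathbb N$. For $n\ge Ke^M$, this truncation leaves the iterates unchanged. Also, $x_*$ solves the truncated equation, whose solution is unique by Step 1 above. □

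## 4 The standard Newton-secant method

We now take $\alpha=1$ and use coordinatewise divided differences, as in [2, Example 4]. For $x,y\in\mathbb R^d$, the $j$-th column of $[x,y;\Phi(t,\cdot)]$ is

$$\int_0^1\partial_j\Phi\big(t,y_1,\dots,y_{j-1},x_j+\theta(y_j-x_j),x_{j+1},\dots,x_d\big)\,d\theta, \tag{4.1}$$

where $\partial_j\Phi$ is set to zero at points where it does not exist. If $x_j\ne y_j$, this is the usual difference quotient. Method (1.3) becomes

$$x_{k+1}=w+J\big(\Phi(x_k)+D_k(x_{k+1}-x_k)\big),\qquad D_k(t)=[x_{k-1}(t),x_k(t);\Phi(t,\cdot)]. \tag{4.2}$$

**Theorem 2.** *Let $\Phi\in\mathcal H(1,M)$, and let $x_0-w$ and $x_1-w$ be deterministic elements of $\mathbb X_1$. Almost surely, the sequence (4.2) converges to $x_*$ in $\|\cdot\|_{1/2}$ with R-order at least $(1+\sqrt5)/2$.*

*Proof.* Put $e_k=x_k-x_*$ and $D_k^*(t)=[x_*(t),x_k(t);\Phi(t,\cdot)]$. Then

$$e_{k+1}=J(D_ke_{k+1})+J\big((D_k^*-D_k)e_k\big). \tag{4.3}$$

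Both matrices are bounded by $M\sqrt d$. Gronwall's inequality gives $|e_{k+1}(t)|\le C\int_0^t|e_k|$, so $\|e_k\|_\infty\le C^k/k!$ for $k\ge1$, with a deterministic $C$. By (4.3), $\|e_k\|_1\to0$ uniformly in $w$. We take $k$ so large that $\|e_{k-1}\|_1+\|e_k\|_1\le R$.

Let $0<\varepsilon<1/6$, $\gamma=\frac12+\varepsilon$ and $\beta=1-3\varepsilon$. Then $\gamma(1+\beta)=1+\varepsilon/2-3\varepsilon^2>1$. For points $z,z'$ in the ball of radius $R$, Lemma 1 gives, uniformly in $m$,

$$\|J(\nabla S_m\Phi(x_*+z)-\nabla S_m\Phi(x_*+z'))\|_\gamma\le C\sum_i\lambda_i^{-3\varepsilon}\min\{\lambda_i,|z-z'|\}\le C|z-z'|^\beta .$$

By (4.1), the $j$-th columns of $D_k$ and $D_k^*$ are the averages over $\theta$ of $\partial_j\Phi(x_*+\zeta_\theta)$ and $\partial_j\Phi(x_*+\zeta_\theta^*)$. Here $\zeta_\theta$ and $\zeta_\theta^*$ are adapted $R$-Lipschitz paths, with $\gamma$-norms at most $\|e_{k-1}\|_\gamma+\|e_k\|_\gamma$. Proposition 1(i) yields

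$$\|J(\partial_jS_m\Phi(x_*+\zeta_\theta^*)-\partial_jS_m\Phi(x_*+\zeta_\theta))\|_\gamma\le C\big(\|e_{k-1}\|_\gamma+\|e_k\|_\gamma\big)^\beta. \tag{4.4}$$

For each $t$, the functions $\partial_jS_m\Phi(t,\cdot)$ converge boundedly and almost everywhere to $\partial_j\Phi(t,\cdot)$. For $t>0$, Girsanov's theorem shows that $x_*(t)+\zeta_\theta(t)$ and $x_*(t)+\zeta_\theta^*(t)$ have densities. By Fubini's theorem we may therefore let $m\to\infty$ in (4.4), almost surely and for almost every $\theta$. Hence $\|J(D_k^*-D_k)\|_\gamma$ obeys the same bound.

From (4.3), (2.5) and Proposition 1(ii) we conclude that

$$\|e_{k+1}\|_\gamma\le C\|e_k\|_\gamma\big(\|e_{k-1}\|_\gamma+\|e_k\|_\gamma\big)^\beta .$$

Either the errors eventually vanish, or they are positive and eventually decreasing. In the second case, for a suitable constant $C'$, the numbers $a_k=-\log\|e_k\|_\gamma-C'$ are eventually positive and satisfy $a_{k+1}\ge a_k+\beta a_{k-1}$. The R-order is thus at least $(1+\sqrt{1+4\beta})/2$. Letting $\varepsilon\to0$ through rational values proves the theorem. □

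*Remark 2.* The same argument gives $\|J(D_{k+1}-D_k)\|_\gamma\to0$. By (2.5), the error of the secant model is then $o(\|x_{k+1}-x_k\|_\gamma)$. This is the property that [2, Theorem 3] requires of the nonsmooth term. Here it holds almost surely for every $\Phi\in\mathcal H(1,M)$.

## 5 Optimality theorem

**Definition 2.** A *path method* produces $x_0,x_1,\dots$, where $x_k$ is a measurable function of $w$, of an independent random seed, and of the functions $\Phi(x_0),\dots,\Phi(x_{k-1})$. We require that there be a constant $\Lambda$ with $\|x_k-w\|_{1/2}\le\Lambda$ for all $k$ and all $\Phi\in\mathcal H(\alpha,1)$.

Memory and computation are unrestricted. A scheme with several evaluations per iteration is covered by listing all the paths it evaluates. The bound $\Lambda$ excludes paths that oscillate fast enough to scan a whole region in one evaluation. Algorithm 1 with $x_0=w$ is a path method with $\Lambda=2$.

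**Theorem 3.** *Let $d\ge1$, $0<\alpha\le1$ and $0<p<1$. For every path method there are $\Phi\in\mathcal H(\alpha,1)$ and $C>0$ such that, with probability at least $p$,*

$$\|x_k-x_*\|_\infty\ge\exp\big(-C(1+\alpha)^k\big)\qquad\text{for all }k\ge0.$$

*Proof.* It suffices to treat $d=1$. In higher dimension we let $\Phi$ depend on and act in the first coordinate only.

We place random bumps of decreasing width on successive time intervals. To locate the relevant bumps on one interval, the method must know the displacement produced by the preceding one. Below, $C$ depends only on $\alpha$, until the last paragraph.

*Step 1: construction.* Let $\ell_0\ge\Lambda$ be large, and set

$$\delta_m=e^{-\ell_m},\qquad \delta_{m+1}=\delta_m^{1+\alpha}\ell_m^{-5},\qquad n_m=\lceil(\delta_m\ell_m)^{-2}\rceil .$$

Thus $\ell_{m+1}=(1+\alpha)\ell_m+5\log\ell_m$. For large $\ell_0$ we have

$$m+1\le\ell_m,\qquad \ell_{m+1}\le3\ell_m,\qquad n_m\le\delta_m^{-2},\qquad \sum_m\ell_m^{-1}\le C/\ell_0.$$

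Since $\log\ell_m$ grows at most linearly in $m$, the sequence $\ell_m(1+\alpha)^{-m}$ is bounded.

Starting at $0$, place consecutive intervals $I_m$ of length $n_m\delta_m^2\le2\ell_m^{-2}$. For large $\ell_0$ they fit in $[0,1]$. Divide $I_m$ into $n_m$ *cells* of length $\delta_m^2$, with midpoints $t_{mi}$. Let $\chi(s)=\max\{0,1-|s|\}$, and let $\sigma_{miz}$, $z\in\mathbb Z$, be independent fair signs. On the $i$-th cell of $I_m$ define

$$\Phi(t,x)=\frac{\delta_m^\alpha}6\,\chi\Big(\frac{2(t-t_{mi})}{\delta_m^2}\Big)\sum_{z\in\mathbb Z}\sigma_{miz}\,\chi\Big(\frac x{\delta_m}-z\Big),$$

and put $\Phi=0$ elsewhere.

Within a cell, $\Phi$ has $\alpha$-Hölder constant at most $1/3$ in $x$ and $\alpha/2$-Hölder constant at most $1/3$ in $t$. It vanishes at the ends of each cell. Hence $\Phi\in\mathcal H(\alpha,1)$. It is Lipschitz in $x$ on each $I_m$, so (1.1) has a unique solution for every continuous $w$.

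Outside an event of probability at most $\sum_m4n_me^{-\ell_m^2/8}\le C/\ell_0$, the oscillation of $w$ on every cell of $I_m$ is at most $\ell_m\delta_m$, for all $m$. Fix such a path $w$ and fix the seed. In Steps 2 to 4, only the signs are random.

*Step 2: the displacement on one interval.* Put $u=x_*-w$, and let $v_m$ be its value at the left end of $I_m$. This value depends only on the signs of levels below $m$. Write $\delta=\delta_m$ and $\ell=\ell_m$, and let $s_0<\dots<s_{n_m}$ be the cell endpoints in $I_m$. Define

$$\mu_i(v)=\int_{s_{i-1}}^{s_i}\Phi(t,w(t)+v)\,dt,\qquad \xi_m=\sum_i\mu_i(v_m).$$

On $I_m$, the function $\Phi$ is bounded by $\delta^\alpha$ and is $\delta^{\alpha-1}$-Lipschitz in $x$. Hence $|\mu_i|\le\delta^{2+\alpha}$, the function $\mu_i$ is $\delta^{1+\alpha}$-Lipschitz, and

$$|u(s_i)-u(s_{i-1})-\mu_i(u(s_{i-1}))|\le\delta^{3+2\alpha}.$$

Each $\mu_i$ is linear in the signs of its own cell, and these are independent of the earlier signs. So both $\mu_i(u(s_{i-1}))$ and $\mu_i(u(s_{i-1}))-\mu_i(v_m)$ are martingale differences. Using $n_m\le\delta^{-2}$, Doob's inequality for the first sequence and then orthogonality for the second give

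$$\big\|\max_{I_m}|u-v_m|\big\|_{L^2}\le C\delta^{1+\alpha},\qquad \|v_{m+1}-v_m-\xi_m\|_{L^2}\le C\delta^{1+2\alpha}.$$

By Markov's inequality, outside an event of probability at most $C\delta^\alpha\ell^5\le C/\ell$,

$$\max_{I_m}|u-v_m|\le\delta_m,\qquad |v_{m+1}-v_m-\xi_m|\le\delta_{m+1}. \tag{5.1}$$

*Step 3: what the evaluations reveal.* Say that $x_k$ *exposes* $\sigma_{miz}$ if $|x_k(t_{mi})-z\delta_m|\le3\ell_m\delta_m$. The oscillation of $x_k$ on a cell of $I_m$ is at most $2\ell_m\delta_m$. Hence the signs exposed by $x_k$ determine $\Phi(x_k)$.

Put $r_m=5\ell_m\delta_m$. Call the $i$-th cell of $I_m$ *free for* $v\in\mathbb R$ if

$$|x_k(t_{mi})-w(t_{mi})-v|>r_m\qquad\text{for all }k<m .$$

Let $T_m$ be the set of $v$ for which fewer than half of these cells are free. Then $T_0=\varnothing$.

Consider points of $T_m$ whose mutual distances exceed $2r_m$. Each of the $mn_m$ numbers $x_k(t_{mi})-w(t_{mi})$, $k<m$, is within $r_m$ of at most one such point. Each such point is within $r_m$ of more than $n_m/2$ of these numbers. There are therefore at most $2m$ points, and $T_m$ is covered by $2m$ intervals of length $4r_m$.

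*Step 4: passing to the next interval.* Reveal all signs of levels below $m$, and then the signs exposed by $x_0,\dots,x_{m-1}$, in this order. This information determines $v_m$ and $x_0,\dots,x_m$, hence also $T_m$ and $T_{m+1}$. Each batch of signs is selected using only those already revealed. Conditionally on this information, the remaining signs are thus still independent and fair.

Suppose that $v_m\notin T_m$. We can write $\xi_m=\sum_{i,z}c_{iz}\sigma_{miz}$, where the coefficients $c_{iz}\ge0$ are determined by the revealed information. Since $\sum_z\chi(\cdot-z)=1$, we have $\sum_zc_{iz}=\delta^{2+\alpha}/12$ for each $i$. If $c_{iz}\ne0$, then

$$|w(t_{mi})+v_m-z\delta|\le2\ell\delta.$$

For each $i$ there are at most $5\ell$ such $z$. If the cell is free for $v_m$, none of their signs has been exposed. So at least $n_m/2$ unrevealed signs have coefficients of size at least $a:=\delta^{2+\alpha}/(60\ell)$.

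We use the Littlewood-Offord inequality of Erdős [7]: a sum of $n$ independent fair signs, with coefficients at least $a$, lies in a given open interval of length $2a$ with probability at most $n^{-1/2}$. It follows that $\xi_m$ lies in a given interval of length $L\ge a$ with conditional probability at most

$$\frac{CL}{a\sqrt{n_m}}\le CL\,\ell^2\delta^{-1-\alpha}.$$

By Step 3, the $\delta_{m+1}$-neighborhood of $T_{m+1}$ is covered by $2(m+1)$ intervals of length $5r_{m+1}$, and $5r_{m+1}\ge a$ for large $\ell_0$. The conditional probability that $v_m+\xi_m$ lies in this neighborhood is therefore at most

$$C(m+1)\,\ell_{m+1}\delta_{m+1}\,\ell^2\delta^{-1-\alpha}\le C/\ell .$$

Together with (5.1), this gives $\mathbb P(v_m\notin T_m,\ v_{m+1}\in T_{m+1})\le C/\ell_m$.

*Step 5: conclusion.* Summing over $m$, we find that with probability at least $1-C/\ell_0$, both (5.1) and $v_m\notin T_m$ hold for every $m$. On this event, fix $k$, put $m=k+1$, and choose a cell of $I_m$ that is free for $v_m$. At its midpoint,

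$$|x_k(t_{mi})-x_*(t_{mi})|\ge r_m-\delta_m\ge e^{-\ell_{k+1}}.$$

Choose $\ell_0$ so large that these inequalities hold for all $k$ with joint probability at least $p$ over $w$, the seed and the signs. By Fubini's theorem, the same is true for some fixed choice of the signs. Since $\ell_{k+1}\le C(1+\alpha)^k$, with $C$ now depending on $\ell_0$, the theorem follows. □

*Remark 3.* By Theorem 1, Algorithm 1 almost surely reaches accuracy $\tau$ within

$$(1+o(1))\,\frac{\log\log(1/\tau)}{\log(1+\alpha)}$$

evaluations as $\tau\to0$. By Theorem 3, no path method improves even the leading constant on the whole class $\mathcal H(\alpha,1)$.

## 6 Examples

*Example 1.* Let $d=1$, $w(0)=0$ and $\Phi(x)=\operatorname{sign}(x)|x|^\alpha$ with $0<\alpha<1$. The divided differences of $\Phi$ are unbounded near the origin. If $w$ is replaced by $0$, equation (1.1) has infinitely many solutions. With a Brownian free term, Corollary 1 gives almost sure global convergence of Algorithm 1 with Q-order at least $1+\alpha$.

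*Example 2.* For $0<\alpha<1$, the Weierstrass function $\Phi(x)=\sum_{j\ge0}2^{-j\alpha}\cos(2^jx)$ is bounded, $\alpha$-Hölder and nowhere differentiable. Thus no pointwise derivative is available for a Newton step. Theorem 1 nevertheless gives Q-order at least $1+\alpha$.

*Example 3.* Let $\Phi:\mathbb R^d\to\mathbb R^d$ be any bounded Lipschitz map, not necessarily semismooth or directionally differentiable. The standard method uses $d$ new paths per iteration and has R-order at least $(1+\sqrt5)/2$. Algorithm 1 uses one path per iteration and has Q-order at least $2$.

## 7 Conclusions

For Volterra equations with a Brownian free term, the accuracy of the secant model does not have to be assumed. Under the Hölder condition (1.2), one evaluation per iteration almost surely gives global convergence of order $1+\alpha$, and this order is optimal among path methods. When $\alpha=1$, the standard method attains at least the order that it has for smooth equations.

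The orders are understood in the sense of Definition 1, so (3.1) is not claimed at $q=1+\alpha$. The lower bound uses a time-dependent $\Phi$ and is not claimed for the autonomous subclass. Evaluations are counted per path, and time discretization has not been analyzed. It would be interesting to extend the results to a nonzero multivalued term, such as reflection at a boundary, and to discontinuous $\Phi$.
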